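# The Exact Regret Exponent of the Alternate Policy Gradient Estimator on Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternate policy gradient (PG) estimator of Garg et al. (2022) changes only the preference of the sampled action, and it is biased when its baseline is learned. We determine the long-run effect of this bias on $K$-armed Gaussian bandits with common variance $\sigma^2$ and a unique best action. Let $\alpha>0$ and $\beta\in(0,1]$ be any constant stepsizes for the policy and the running-average baseline, let $\Delta$ be the smallest gap, and put $\delta=(2-\beta)\Delta/(\alpha\sigma^2)$. We show that the algorithm is a reversible Markov chain, and that its expected regret is $T^{\gamma+o(1)}$ with $\gamma=\max\{0,\,1-\delta,\,1-(1+\delta)/K\}$. For $\delta>K-1$ the regret is logarithmic, and we find its constant. When $\alpha$ is tuned to a known lower bound on the gap, the worst-case constant is within a factor $1+O(\beta+K^{-2})$ of the best possible for any algorithm. If the second-best action is also unique, the regular estimator with the same stepsizes has exponent at least $1-\delta/K$, which is strictly worse whenever $\delta<K$.

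## 1 INTRODUCTION

A softmax policy trained with a constant stepsize can be misled by a short run of unlucky rewards. It then saturates on a sub-optimal action and rarely samples the action that would correct the mistake. For large stepsizes, these events dominate the expected regret.

Garg et al. (2022) proposed the *alternate estimator* as a remedy for saturation. They credited its success to reward noise and to the bias of a learned baseline, and they observed that it tolerates very large stepsizes. Their analysis of the bias keeps the baseline fixed and replaces the update by its expectation. They left open what happens when the policy and the baseline learn together.

We answer this question for the bandit algorithm and the noise model of their experiments. We use no diffusion approximation and no separation of timescales. The starting point is that the algorithm is reversible with respect to an explicit measure. This measure shows that a rarely sampled action is compared against a baseline that is too low by
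$$B:=\frac{\alpha\sigma^2}{2-\beta}.$$
The algorithm therefore has a built-in exploration bonus, which does not vanish as $\beta\to0$.

**Contributions:** All results concern Gaussian rewards with a common variance, a unique best action, and constant stepsizes. The regret statements are asymptotic in $T$.

1. We find the regret exponent for every number of actions and every pair of stepsizes (Theorem 1). To our knowledge, no such formula was known for a stochastic softmax PG method with more than two actions.
2. We find the exact constant below the critical stepsize (Theorem 2). Given a lower bound on the gap, its worst case approaches the information-theoretic limit for large $K$ and small $\beta$ (Corollary 1).
3. When the second-best action is unique and $\alpha>(2-\beta)\Delta/(K\sigma^2)$, we prove that the alternate estimator has polynomially smaller regret than the regular one (Theorem 3).

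## 2 PRELIMINARIES

There are $K\ge2$ actions with means $r_1>r_2\ge\dots\ge r_K$. The gaps are $\Delta_a=r_1-r_a$, and $\Delta=\Delta_2$. At step $t$ the agent samples $A_t$ from the policy $\pi_t(a)=e^{\theta_a}/Z$, where $Z=\sum_a e^{\theta_a}$. It receives $R_t=r_{A_t}+\sigma\xi_t$, where $\sigma>0$ and the $\xi_t$ are independent standard normals. Let $N_a(T)$ be the number of pulls of action $a$ in the first $T$ steps. The regret is $\mathrm{Reg}(T)=\sum_a\Delta_a\mathbb E N_a(T)$.

### Gradient Bandits

Both algorithms learn the baseline by $b_{t+1}=b_t+\beta(R_t-b_t)$, with $\beta\in(0,1]$. Their preference updates are
$$\text{alternate:}\quad \theta\leftarrow\theta+\alpha(R_t-b_t)\,\mathbf e_{A_t},\qquad\quad \text{regular:}\quad \theta\leftarrow\theta+\alpha(R_t-b_t)(\mathbf e_{A_t}-\pi_t).$$
The initial values $\theta^{\rm init}$ and $b_0$ are arbitrary and fixed. Unless stated otherwise, we study the alternate update. We write
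$$\delta=\Delta/B,\qquad u_a=r_a/B,\qquad v=\alpha B/\beta .$$

## 3 ALTERNATE GRADIENT BANDITS ARE REVERSIBLE

The update conserves $\sum_a\theta_a-(\alpha/\beta)b$. Adding a constant to all preferences leaves the policy unchanged, so we may assume that
$$S:=\sum_a\theta_a=(\alpha/\beta)\,b .$$
The vector $\theta$ is then a Markov chain. A pull of action $a$ adds
$$X=\beta(vu_a-S)+\alpha\sigma\xi \tag{1}$$
to both $\theta_a$ and $S$. Call this transition kernel $P_a$, and define the densities
$$\rho(\theta)=\exp\Big(\sum_a(u_a-1)\theta_a-\frac{S^2}{2v}\Big),\qquad m_a(\theta)=e^{\theta_a}\rho(\theta).$$
We use the same symbols for the corresponding measures.

**Proposition 1.** *Each $P_a$ is reversible with respect to $m_a$. The alternate gradient bandit is reversible with respect to the $\sigma$-finite measure $Z\rho$.*

*Proof.* On a line parallel to $\mathbf e_a$, parameterized by $S$, the density $m_a$ is proportional to that of $\mathcal N(vu_a,v)$. By Eq. 1, $P_a$ moves along this line as a Gaussian autoregression with coefficient $1-\beta$ and mean $vu_a$. Its stationary variance is $\alpha^2\sigma^2/(1-(1-\beta)^2)=v$. Two consecutive stationary values are jointly Gaussian with equal marginals, so their joint law is symmetric. The second claim follows from $Z\rho\,\pi(a)=m_a$. ∎

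### The Learned Baseline Acts as an Exploration Bonus

The preference of a dominant action rises and falls with the baseline. Other actions are therefore sampled most often when the baseline is low.

**Proposition 2.** *Start from states with $\pi(\ell)\to1$ and a bounded baseline. At the first pull of an action other than $\ell$, the baseline converges in law to $\mathcal N\big(r_\ell-B,\ \beta\sigma^2/(2-\beta)\big)$.*

The proof is in §B. In terms of $S$, this limit is $\nu_\ell:=\mathcal N(v(u_\ell-1),v)$. If action $a$ is pulled when $S\sim\nu_\ell$, then Eq. 1 and the identity $\beta^2v+\alpha^2\sigma^2=2\beta v$ give
$$\mathbb E\,e^{-\lambda X}=\exp\big(\beta v\,\lambda\,(\lambda-1-u_a+u_\ell)\big). \tag{2}$$

## 4 REGRET OF ALTERNATE GRADIENT BANDITS

**Theorem 1.** *In the setting of §2, for every $\alpha>0$ and $\beta\in(0,1]$,*
$$\lim_{T\to\infty}\frac{\log \mathrm{Reg}(T)}{\log T}=\max\Big\{0,\ 1-\delta,\ 1-\frac{1+\delta}{K}\Big\}.$$

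Informally, the two nonzero terms are two ways of losing the best action.

- *It is lost at the start.* By Eq. 2, its preference falls by $y$ with probability about $e^{-(1+\delta)y}$. The preferences have a nearly constant sum, and $K-2$ other actions fall with it. A fall of $K^{-1}\log T$ therefore hides it for $T$ steps.
- *It is lost after being learned.* It changes places with the runner-up. The invariant masses of these two configurations have ratio about $T^{-\delta}$.

The main difficulty is that actions with close means can keep exchanging the lead, so Proposition 2 does not apply directly. Lemma 3 uses reversibility to remove the need for a single leader.

**Theorem 2.** *In the setting of §2, if $\alpha<(2-\beta)\Delta/((K-1)\sigma^2)$, that is, if $\delta>K-1$, then*
$$\lim_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}=\frac1{K\alpha}\sum_{a\ge2}\frac{\Delta_a}{\Delta_a-B}.$$

By Theorem 1, every stepsize above this threshold gives polynomial regret.

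**Corollary 1.** *Consider all Gaussian bandits with variance $\sigma^2$ and $\Delta\ge\Delta_0$. Let $C^*=(K-1)\sigma^2/(2\Delta_0)$.*

*(1) Any algorithm with regret at most $T^{o(1)}$ on each of them has $\liminf \mathrm{Reg}(T)/\log T\ge C^*$ on one of them.*

*(2) If $\delta_0:=\Delta_0/B>K-1$, then on each of them the alternate gradient bandit satisfies*
$$\lim_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\le C^*\cdot\frac{2}{2-\beta}\cdot\frac{\delta_0^2}{K(\delta_0-1)}.$$
*For $K\ge3$, the last factor tends to $1+\frac1{K(K-2)}$ as $\delta_0\downarrow K-1$.*

### The Regular Estimator Has No Such Bonus

**Theorem 3.** *In the setting of §2, suppose that $K=2$ or $r_2>r_3$. Then the regular gradient bandit satisfies $\liminf_{T\to\infty}\log \mathrm{Reg}(T)/\log T\ge1-\delta/K$.*

For large stepsizes ($\delta\le 1/(K-1)$), the average regret of the alternate estimator is thus $T^{-\delta+o(1)}$. That of the regular estimator is at least $T^{-\delta/K-o(1)}$.

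**Example 1.** Garg et al. (2022) use the means $3,2,1$ with $\sigma=1$. For $\beta=1/2$, the theorems give the following regrets.

| $\alpha$ | Alternate | Regular |
|---|---|---|
| $1/2$ | $(1.8+o(1))\log T$ | no claim |
| $1$ | $T^{1/6+o(1)}$ | at least $T^{1/2-o(1)}$ |
| $2$ | $T^{5/12+o(1)}$ | at least $T^{3/4-o(1)}$ |

## 5 RELATED WORKS

The closest work concerns the regular estimator. Mei et al. (2024) proved almost sure convergence for every constant stepsize. Baudry et al. (2025) found a transition from logarithmic to polynomial regret for two actions. For $K$ actions, they showed that the stepsize must shrink with $K$, and that a stepsize of order $\Delta/K$ suffices when all gaps are equal. For general gaps, Lattimore (2026b) proved polylogarithmic regret with a stepsize of order $\Delta^2/(\Delta_K\log T)$. Lattimore (2026a) and Jia and Ouyang (2026) studied diffusion models. Several of these bounds hold in finite time, which ours do not. Our upper and lower bounds, on the other hand, match for arbitrary gaps and include the learning of the baseline.

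Chung et al. (2021) showed that baselines affect more than the variance of PG. Denrell (2007) analyzed the sampling bias of softmax choice over per-action running averages, which is related to Proposition 2.

Our tools have earlier sources. The kernel $P_a$ is the over-relaxed Gibbs step of Adler (1981). The factor $Z$ arises as in Gibbs samplers that choose coordinates according to the state (Zanella and Roberts, 2019). We also use Rubin's exponential clocks (Davis, 1990), the entropy method of Guo et al. (1988), and path bounds in the style of Diaconis and Stroock (1991). Corollary 1(1) is the argument of Lai and Robbins (1985); its two-action constant appears in Garivier et al. (2016).

## 6 CONCLUSIONS

On Gaussian bandits with a common variance, reward noise and baseline bias combine into a single bonus $B$. The ratio $\Delta/B$ and the number of actions determine the regret exponent of the alternate estimator.

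**Limitations and Future Work:** Reversibility relies on Gaussian rewards with a common variance, and we prove nothing for other noise models or for MDPs. The lower-order terms depend on the instance and the initialization, and they may be very large. In particular, we do not exclude finite-horizon failures like the one Lattimore (2026a) found for the regular estimator. At $\delta=K-1$ we only show regret $T^{o(1)}$, and for the regular estimator we only prove a lower bound.

---

# Supplementary Material

## A Background and Two Estimates

Throughout, $n$ is a large parameter, and $c,C$ are positive constants that may change between lines. An event is *negligible* if its probability is $o(e^{-Cn})$ for every $C$, uniformly over the allowed starting states. We discard such events without further comment. Given a small $\varepsilon>0$, we write $x\lesssim y$ if $x\le e^{C\varepsilon n}y$ for large $n$, with $C$ independent of $\varepsilon$. In §A and §B we allow any $K\ge1$ and arbitrary ties among the means.

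**The baseline is tight.** By Eq. 1, $S_t$ is the sum of $(1-\beta)^tS_0$, a bounded term, and a centered Gaussian of variance at most $v$. Hence for each $p>1/2$ we have $|S_t|\le|S_0|+\frac12n^p$ during the first $e^{O(n)}$ steps.

**Clocks.** Pull action $a$ at rate $e^{\theta_a}$ in continuous time. The sequence of pulls has the law of the algorithm. We distinguish *clock time* from the number of *steps*. By Proposition 1, the generator $L=\sum_ae^{\theta_a}(P_a-I)$ is symmetric with respect to $\rho$. Its Dirichlet form is
$$\mathcal E(f,g)=\tfrac12\sum_a\iint(f(y)-f(x))(g(y)-g(x))\,P_a(x,dy)\,m_a(dx).$$
Let $\Pi_af$ be the $m_a$-average of $f$ along lines parallel to $\mathbf e_a$. A Gaussian autoregression with coefficient $1-\beta$ has eigenvalues $(1-\beta)^j$, $j\ge0$. Therefore
$$\mathcal E(f,f)\ge\beta\sum_a\|f-\Pi_af\|^2_{L^2(m_a)}. \tag{3}$$

### A.1 The Excess Above a Level Is Conserved

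For a level $w\in\mathbb R$, define $D_w(\theta)=\sum_a(\theta_a-w)_+=S-\sum_a(\theta_a\wedge w)$.

**Lemma 1.** *Start at $\theta^0$ with $|S|\le n^{0.6}$ and $D_w(\theta^0)=O(n)$. Let*
$$\Omega=\big\{\theta:\ |S|\le2n^{0.6},\ \ |\theta_a\wedge w-\theta^0_a\wedge w|\le3n^{0.9}\text{ for all }a\big\}.$$
*On $\Omega$ we have $D_w=D_w(\theta^0)+O(n^{0.9})$. Outside a negligible event, up to clock time $n^4e^{-w}$ the process stays in $\Omega$ and makes at most $\exp(D_w(\theta^0)+O(n^{0.9}))$ steps.*

*Proof.* The first claim follows from the second formula for $D_w$. The total rate is at most $Ke^{w+D_w}$, so a Poisson tail bound gives the stated number of steps up to the exit from $\Omega$. By tightness, $|S|\le2n^{0.6}$ during these steps, including the exit step. Each jump thus has size at most $4n^{0.6}$.

Put $w'=w-n^{0.9}$. The number of pulls of an action while it is below $w'$ is dominated by a Poisson variable of mean $n^4e^{-n^{0.9}}$. It exceeds $n^{0.2}$ with negligible probability. These pulls therefore move the action by at most $4n^{0.8}$ in total.

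So each action either stays within $4n^{0.8}$ of its start, or is above $w'-8n^{0.8}$ at all times. In both cases $\theta_a\wedge w$ changes by at most $2n^{0.9}$, and no exit occurs. ∎

Letting $n\to\infty$ with $w=0$ shows that the process does not explode.

### A.2 Occupation Densities Are Nearly Flat

We will perturb the starting point uniformly over a cube of side $e^{-n^2}$. Two copies with the same actions and noise stay within $O(e^{-n^2})$ of each other, because their difference in $S$ contracts by $1-\beta$ at each step. Their rates then agree up to a factor $1+O(e^{-n^2})$. So they can be coupled to make the same choices, including killing at the rate $k$ below, for $e^{O(n)}$ steps outside a negligible event. Every estimate that we use transfers in this way to the unperturbed process.

Let $\Lambda=\{z\in\mathbb Z^K:\sum_az_a=0\}$ and $Q_z=z+[0,1)^K$. On $\Lambda$ we have $\rho(z)=e^{u\cdot z}$.

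**Lemma 2.** *Let $\Omega$ be a set within distance $O(n)$ of $\theta^0$ on which $|S|\le2n^{0.6}$. Let $k$ be a constant or a constant multiple of $Z$, with $\sup_\Omega Z\le e^{O(n)}\inf_\Omega k$. Start from the perturbed $\theta^0$. Kill the process at rate $k$, and also when it is outside $\Omega$. Let $f^2\rho$, with $f\ge0$, be the density of its expected clock time, and let $F(z)^2=\int_{Q_z}f^2\,d\theta$. Then for all actions $a,\ell$ and all $z\in\Lambda$:*

*(a) $\|f-\Pi_af\|_{L^2(m_a)}\le Cn$.*

*(b) $|F(z-\mathbf e_a+\mathbf e_\ell)-F(z)|\le Cn\,(\rho(z)e^{z_a\wedge z_\ell})^{-1/2}$.*

*(c) The expected number of pulls of $a$ from the column $Q_z+\mathbb R\mathbf e_a$ is at most $C(\rho(z)e^{z_a}F(z)^2+n^2)$.*

*(d) The probability of being killed in $Q_z$ by the rate $k$ is within a constant factor of $k(z)\rho(z)F(z)^2$.*

*Proof.* (a) Let $h=f^2$, and let $g_0$ be the initial density on $\Omega$ with respect to $\rho$. By symmetry, $h(\theta)$ is the expected integral of $g_0$ along the killed process started at $\theta$. Thus $h=0$ off $\Omega$, $(k-L)h=g_0$ on $\Omega$, and $h\le h_{\max}:=\|g_0\|_\infty/\inf_\Omega k$.

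Put $h_0=h_{\max}e^{-2Kn^2}$ and $\varphi=\log(1+h/h_0)$. Then
$$\mathcal E(h,\varphi)=\int\varphi\,(g_0-kh)\,d\rho\le\sup\varphi\le2Kn^2+1 .$$
Let $\tilde f=\sqrt{h+h_0}-\sqrt{h_0}$. The inequality $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$ gives $\mathcal E(\tilde f,\tilde f)\le Cn^2$. Since $\sup_\Omega\rho/\inf_\Omega\rho\le e^{O(n^{1.2})}$, we also have
$$\|f-\tilde f\|^2_{L^2(m_a)}\le h_0\,m_a(\Omega)\le e^{-Kn^2+O(n^{1.2})}\le 1.$$
Now apply Eq. 3 to $\tilde f$.

(b) Within bounded distance of $z$, the densities $\rho$ and $m_a$ vary by constant factors. The function $\Pi_af$ is invariant under translation by $\mathbf e_a$. So (a) and the triangle inequality give $|F(z-\mathbf e_a)-F(z)|\le Cn\,m_a(z)^{-1/2}$. Repeat the argument with $\ell$.

(c) The expected number of pulls is $\int f^2dm_a$ over the column. Each line in the column has a fraction at least $c$ of its $m_a$-mass in $Q_z$. Use (a) to replace $f$ by $\Pi_af$ on the column, restrict to $Q_z$, and use (a) again.

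(d) This probability equals $\int_{Q_z}kf^2d\rho$. ∎

## B PROOFS: The Baseline Seen by a Rare Action

**Lemma 3.** *Start at $\theta^0$, put $n=D_w(\theta^0)$, and assume $|S|\le n^{0.6}$. Let $\zeta$ be an independent exponential clock time of rate $e^w$. The following hold uniformly as $n\to\infty$.*

*(a) There are weights $p_\ell\ge0$ with sum $1-o(1)$ such that, for each fixed $\lambda\in\mathbb R$,*
$$\mathbb E\big[e^{\lambda S_\zeta};\,|S_\zeta|\le2n^{0.6}\big]=\sum_\ell p_\ell\int e^{\lambda s}\nu_\ell(ds)+o(1).$$

*Suppose in addition that $\theta^0_j-w\to\infty$ for some best action $j$.*

*(b) The best actions have total weight $1-o(1)$. With probability $1-o(1)$, one of them is above $w+n/(3K)$ at time $\zeta$.*

*(c) Fix a small $\varepsilon>0$. With probability at least $e^{-o(n)}$, at time $\zeta$ one best action is above $w+(1-K\varepsilon)n$, all other actions are below $w+\varepsilon n$, and $|S|\le K+1$.*

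*Proof.* Apply Lemma 2 with $k=e^w$ and the set $\Omega$ of Lemma 1. Up to a negligible error, the law at time $\zeta$ is $\mu=e^wf^2\rho$.

(a) Put $x_a=(\theta_a-w-n/(2K))_+$ and $\chi_\ell=x_\ell/\max\{n/3,\sum_ax_a\}$. The functions $\chi_\ell$ are $O(1/n)$-Lipschitz and sum to one on $\Omega$. Define
$$p_\ell=\int\chi_\ell\,d\mu,\qquad E_\ell=\{|S|\le2n^{0.6},\ \theta_\ell-S\ge w+n/(3K)\}.$$
The set $E_\ell$ contains $\Omega\cap\{\chi_\ell>0\}$, and on it $e^w\rho\le e^{-n/(4K)}m_\ell$. By Lemma 2(a) and Cauchy–Schwarz, the restrictions of $\mu$ and of $e^w(\Pi_\ell f)^2\rho$ to $E_\ell$ differ by at most $e^{-cn}$ in total variation.

Under the second measure, $S$ is independent of $(\theta_a)_{a\ne\ell}$, and its law is $\nu_\ell$ truncated to $|S|\le 2n^{0.6}$. The function $\chi_\ell$ differs by $O(|S|/n)$ from a function of $(\theta_a)_{a\ne\ell}$. Since $e^{\lambda S}\le e^{o(n)}$ on $E_\ell$, we obtain
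$$\int\chi_\ell e^{\lambda S}d\mu=p_\ell\int e^{\lambda s}\nu_\ell(ds)+o(1).$$
Sum over $\ell$.

(b) We have $Le^{-\theta_j}=\mathbb E[e^{-X}\mid S]-1$, where $X$ is the jump of action $j$. Dynkin's formula and $e^{-\theta_j}\ge0$ give $\int Le^{-\theta_j}d\mu\ge-2e^{w-\theta_j^0}=-o(1)$. By the computation in (a) and Eq. 2 with $\lambda=1$,
$$\sum_\ell p_\ell\big(e^{\beta v(u_\ell-u_j)}-1\big)\ge-o(1).$$
Hence $p_\ell=o(1)$ whenever $u_\ell<u_j$. The second claim follows from the support of $\chi_\ell$.

(c) Only $O(n^K)$ columns meet $\Omega$. By (b), there are a best action $\ell$ and a point $z\in\Lambda$ such that $\mu$ gives mass at least $cn^{-K}$ to $(Q_z+\mathbb R\mathbf e_\ell)\cap\{\chi_\ell>0\}$. The expected number of pulls of $\ell$ from this column is at least $e^{z_\ell-w-3n^{0.6}}\ge e^{n/(3K)}$. Lemma 2(c) then gives
$$e^w\rho(z)F(z)^2\ge e^{-4n^{0.6}}.$$

Transfer one unit at a time to $\ell$ from any other action above $w+\varepsilon n/2$, until none remains. Call the endpoint $z'$. There are $O(n)$ transfers, and none decreases $\rho$. By Lemma 2(b),
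$$|F(z')-F(z)|\le Cn^2\big(\rho(z)e^{w+\varepsilon n/2}\big)^{-1/2}=o(F(z)).$$
By Lemma 2(d), $\mu(Q_{z'})\ge e^{-o(n)}$. The lower bound on $\theta_\ell$ holds because $D_w=n-o(n)$ on $\Omega$. ∎

**How the lemma is used.** Fix a proper subset $U$ of the actions. Until the next pull of an action in $U$, the other actions form a smaller system of the same type. The frozen part of $S$ is absorbed by a common shift of the preferences and of $w$, which only rescales the clock. The waiting time is an independent exponential of rate $e^w=\sum_{a\in U}e^{\theta_a}$. Which action of $U$ is pulled is independent of $S_\zeta$.

*Proof of Proposition 2.* Take $U$ to be all actions except $\ell$. Lemma 3(a), for a system with one action, gives convergence of the moment generating functions on an event of probability $1-o(1)$. ∎

## C PROOFS: The Upper Bound in Theorem 1

Put $n=\log T$ and $\mathcal B=\{|S|\le n^{0.55},\ \|\theta\|_\infty\le3Kn\}$. The process stays in $\mathcal B$ for $2T$ steps. Indeed, tightness controls $S$. Since $Z\ge e^{S/K}$, these steps take clock time at most $e^{2n}$, and Lemma 1 applies with $w=-2n$. We stop the process at step $2T$ or when it leaves $\mathcal B$.

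Fix a small $\varepsilon>0$. Let $d(\theta)=\sum_a(\theta_a-\theta_1)_+$, and call $\theta$ *shallow* if $d(\theta)\le2\varepsilon n$. With $\theta^+=\max_{a\ge2}\theta_a$, define
$$G(y)=\sum_{a\ge2}(\theta_a-\theta^++y)_+,\qquad y\ge0.$$
This function is convex, vanishes at zero, and has slopes in $[1,K-1]$. Let $y^*\le n/2$ solve $y+G(y)=n$, and put
$$\Phi(\theta)=\max_{0\le y\le y^*}\big(y-\delta G(y)\big)\in\big[0,\ (1-\delta)_+\,n/2\big].$$
The function $\Phi$ is Lipschitz in $\theta$, uniformly in $n$.

### C.1 Shallow States

We claim that, from any start in $\mathcal B$ and for any shallow $\theta\in\mathcal B$,
$$\mathbb E\big[\text{number of sub-optimal pulls from a unit cube containing }\theta\big]\lesssim e^{\Phi(\theta)}. \tag{4}$$

Apply Lemma 2 with $\Omega=2\mathcal B$ and $k=Z/T$. This rate kills with probability $1/(T+1)$ per step, independently of the path. It therefore reduces expected counts over $2T$ steps by at most a constant factor. By Lemma 2(c), it suffices to show
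$$\rho(z)e^{z^+}F(z)^2\lesssim e^{\Phi(z)}$$
for the points $z\in\Lambda$ within distance $O(n^{0.55})$ of $\theta$. Such points satisfy $z_1\ge z^+-3\varepsilon n$.

Compute $G$ and $y^*$ at $z$. Repeatedly transfer a unit from the highest sub-optimal action to action 1, until the highest is at $z^+-\lceil y^*\rceil$. When the highest is at $z^+-y$, at least $G(y)$ units have moved, so $\rho$ has grown by a factor of at least $e^{\delta G(y)}$. By Lemma 2(b), the next transfer changes $F$ by
$$\lesssim\big(\rho(z)e^{z^+-y+\delta G(y)}\big)^{-1/2}.$$
At the endpoint $z'$ we have $k(z')\ge e^{z_1+G(y^*)-n}\gtrsim e^{z^+-y^*}$. Since probabilities are at most one, Lemma 2(d) bounds $F(z')$ by the same expression with $y=y^*$. Adding these $O(n)$ terms proves Eq. 4.

There are $O(n^K)$ unit cubes in $\mathcal B$. Shallow states therefore contribute regret $\lesssim T^{(1-\delta)_+/2}$.

### C.2 Excursions

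An *excursion* begins when $d\ge\varepsilon n$ and no excursion is in progress. It ends at the first pull of action 1 after which $d<\varepsilon n$. Every step outside an excursion is shallow.

Jumps in $\mathcal B$ are $o(n)$, so an excursion begins at a shallow state $\theta$ with $0\le\theta^+-\theta_1\le2\varepsilon n$. At such a state, a sub-optimal action is pulled with probability at least $1/2$. So Eq. 4 also bounds the expected number of excursions that begin in a unit cube.

Let $\lambda=1+\delta-\varepsilon$. Each wait for action 1 within an excursion starts with $d\ge\varepsilon n$ and $|S|\le d^{0.6}$. Apply Lemma 3(a) with $U=\{1\}$, together with Eq. 2 and $u_1-u_\ell\ge\delta$. For large $n$, the next jump of action 1 satisfies
$$\mathbb E[e^{-\lambda X};\ \text{not stopped}]\le1-c(\varepsilon).$$
This has two consequences. First, $\theta_1$ falls by $y$ during the excursion with probability at most $e^{-\lambda y}$. Second, since $\theta_1=O(n)$, having more than $n^2-1$ pulls of action 1 is negligible.

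If $\theta_1$ falls by less than $y$, each wait lasts clock time at most $n^2e^{y-\theta_1}$, so the excursion lasts at most $n^4e^{y-\theta_1}$. At its start, $D_{\theta_1-y}(\theta)=y+G(y)+O(\varepsilon n)$. Lemma 1 now shows that, for $0\le y\le y^*$, the number $\ell_{\rm ex}$ of steps in the excursion satisfies
$$\mathbb P\big(\ell_{\rm ex}>e^{y+G(y)+C\varepsilon n}\big)\lesssim e^{-(1+\delta)y}. \tag{5}$$
Since $\ell_{\rm ex}\le2T$, we get $\mathbb E\,\ell_{\rm ex}\lesssim\max_{y\le y^*}e^{G(y)-\delta y}$.

It remains to bound
$$\big[G(y)-\delta y\big]+\big[y'-\delta G(y')\big]\qquad\text{for }y,y'\in[0,y^*].$$
By convexity, we may take $y\in\{0,y^*\}$. For $y=0$ the sum is at most $(1-\delta)_+n/2$. For $y=y^*$, put $m=y'+G(y')\in[0,n]$. The slope of $y+G(y)$ is at most $K$, so $y^*-y'\ge(n-m)/K$. The sum equals
$$n-(1+\delta)(y^*-y')-\delta m\ \le\ n-\frac{1+\delta}{K}(n-m)-\delta m\ \le\ n\Big(1-\min\Big\{\delta,\frac{1+\delta}K\Big\}\Big).$$
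Sum over the cubes and let $\varepsilon\to0$. ∎

## D PROOFS: The Lower Bound in Theorem 1

The regret is at least a positive constant, which accounts for the term $0$. We treat the other two terms separately.

### D.1 Losing the Best Action at the Start

**Lemma 4.** *Let $(Y_j,x_j)$ be an adapted process with $Y_j\ge0$ and $Y_0\ge2e^{\lambda y_0}$, where $\lambda,y_0>0$. Suppose that whenever $Y_j>e^{\lambda y_0}$,*
$$\mathbb E[Y_{j+1}\mid\mathcal F_j]\ge(1+c)Y_j\qquad\text{and}\qquad Y_{j+1}\le e^{\lambda(x_j+C_1)}.$$
*Then for $0\le y=O(n)$ and large $n$, with probability at least $c'e^{-\lambda y}$ some $j\le n^2$ has $x_j\ge y$ and $Y_j>e^{\lambda y_0}$.*

*Proof.* We may assume $x_0<y$. Stop the submartingale $(1+c)^{-j}Y_j$ when $Y_j\le e^{\lambda y_0}$, or $x_j\ge y$, or $j=\lfloor n^2\rfloor$. The probability $p$ in question satisfies
$$2e^{\lambda y_0}\le e^{\lambda y_0}+e^{\lambda(y+C_1)}\big(p+(1+c)^{-\lfloor n^2\rfloor}\big).\qquad∎$$

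Let $n=\log T$ and $\lambda=1+\delta+\varepsilon$. We choose a large constant $C_1$, and then a much larger constant $y_0$.

Call a state *good* if $\theta_1\le-y_0$, $|S|\le C_1$, and some action of mean $r_2$ is at least $y_0/4$ above action 1. At a good state, $d\ge S-K\theta_1\ge(K-1)y_0$. Call the next pull of action 1 *tame* if at that pull $|S|,|X|\le C_1/2$ and some action of mean $r_2$ is at least $y_0/3$ above action 1. After a tame pull, the state is good unless $\theta_1>-y_0$.

Apply Lemma 3(a,b) with $U=\{1\}$. As $y_0\to\infty$, the truncated mean of $e^{-\lambda X}$ tends to $e^{\beta v\lambda\varepsilon}>1$, and its truncated second moment stays bounded. The probability of a pull that is not tame is at most $Ce^{-C_1/2}+o(1)$. By Cauchy–Schwarz, we can choose $C_1$ and $y_0$ so that, from every good state,
$$\mathbb E[e^{-\lambda X};\text{ tame}]\ge1+c .$$

After each action has been pulled once, the law of $\theta$ has full support. So with positive probability, the state after $K$ steps is good and has $e^{-\lambda\theta_1}\ge2e^{\lambda y_0}$. After $j$ further pulls of action 1, let $x_j=-\theta_1$. Let $Y_j=e^{\lambda x_j}$ if all these pulls were tame, and $Y_j=0$ otherwise.

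Apply Lemma 4 with $y=(1+4K\varepsilon)n/K$. With probability $\gtrsim T^{-(1+\delta)/K}$, the process reaches a good state with $d\ge(1+4K\varepsilon)n-C_1$, using at most $n^2$ further pulls of action 1.

Suppose this happens before step $T$. Then $d=O(n)$, because the state is in $\mathcal B$. By Lemma 3(c), with probability at least $e^{-o(n)}$ and before action 1 is pulled again, the process visits a state with $|S|\le K+1$ in which one sub-optimal action leads all others by $(1+\varepsilon)n$. By tightness, that action is then pulled $T$ times in a row with probability $1-o(1)$.

Whether or not step $T$ has already passed, action 1 is pulled at most $n^2+K$ times in the first $T$ steps. Hence $\mathrm{Reg}(T)\gtrsim T^{1-(1+\delta)/K}$.

### D.2 Losing the Best Action after Learning It

Assume $\delta<1$. Define $n$ by $T=e^{K(1+2\varepsilon)n}$, and put $w_1=-(1+\varepsilon)n$ and $w_2=-(1-\varepsilon)n$. For $\ell=1,2$, let
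$$V_\ell=\{|S|\le1,\ \theta_a\in[w_\ell,w_\ell+1]\text{ for all }a\ne\ell\}.$$
Let $\mathcal R$ be the transition kernel at an independent exponential clock time $\zeta_1$ of rate $e^{w_1}$. We claim that, for $\theta=\theta^{\rm init}$ and for all $\theta\in V_2$,
$$\mathcal R(\theta,\cdot)\gtrsim\text{Lebesgue measure on }V_1. \tag{6}$$

*Reaching the corner.* Apply Lemmas 1 and 3(c) with $w=-n$, for which $D_w(\theta)=Kn+O(1)$. The clock in Lemma 3 can be coupled to ring before $\zeta_1$. So with probability at least $e^{-o(n)}$, before $\zeta_1$ the process visits a state with $|S|\le K+1$ and all sub-optimal preferences in $[w_1+2,w_2]$.

*One controlled move.* Suppose that action 1 leads by a large margin and that $|S|\le K+1$. Let $\eta$ be the total rate of the other clocks, including $\zeta_1$, divided by $e^{\theta_1-S}$. Pulls of action 1 do not change $\eta$. At each step, another clock rings first with probability $\eta e^{-S}/(1+\eta e^{-S})$.

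Along a run of pulls of action 1 we have $\mathbb Ee^{-S_t}\le C$. So for each $t\le c/\eta$, with probability at least $1/2$ no other clock has rung and $|S_t|\le C$. One more pull of action 1 gives $S$ a density at least $c$ on $[-1,1]$. Another clock then rings with probability at least $c\eta$. Summing over $t$, the value of $S$ at the first other ring has density at least $c$ on $[-1,1]$. Independently, the clock that rings is chosen in proportion to its rate.

*Steering.* With probability at least $c$ per move, we can therefore lower the highest sub-optimal action by an amount in $[1,2]$. After $O(\varepsilon n)$ moves, all sub-optimal actions lie in $[w_1,w_1+2]$. Pull each of them once more so that it lands in $[w_1,w_1+1]$, and then let $\zeta_1$ ring. These last $K$ events have joint density at least $c$ on $V_1$. This proves Eq. 6.

By reversibility and Eq. 6,
$$\int_{V_1}\mathcal R(x,V_2)\,\rho(dx)=\int_{V_2}\mathcal R(x,V_1)\,\rho(dx)\gtrsim\rho(V_2).$$
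The density $\rho$ varies by a constant factor on $V_1$. Using Eq. 6 again,
$$\mathcal R^2(\theta^{\rm init},V_2)\gtrsim\rho(V_2)/\rho(V_1)\gtrsim e^{-K\delta n}.$$

The sum of two copies of $\zeta_1$ has density at most $e^{w_1}$, and it exceeds $n^2e^{-w_1}$ with negligible probability. So the expected clock time spent in $V_2$ before $n^2e^{-w_1}$ is $\gtrsim e^{n-K\delta n}$. In $V_2$, action 2 has rate $\gtrsim e^{(K-1)n}$. Its expected number of pulls there is thus $\gtrsim e^{K(1-\delta)n}$.

By Lemma 1 with $w=w_1$, these pulls occur within the first $T$ steps outside a negligible event. Their number is dominated by a Poisson variable of mean $e^{O(n)}$, so that event contributes $o(1)$. Hence $\mathrm{Reg}(T)\gtrsim T^{1-\delta}$. Letting $\varepsilon\to0$ completes the proof of Theorem 1. ∎

## E PROOFS: The Logarithmic Regime

Assume $\delta>K-1$. Put $n=\log T$ and $q_t=1-\pi_t(1)$. Theorem 1 gives $\mathbb E\sum_{t<2T}q_t=T^{o(1)}$.

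**Step 1: there is $c>0$ with $\mathbb E\sum_{T\le t<2T}q_t^2\le T^{-c}$ for large $T$.** Steps with $q_t\le T^{-1/4}$ contribute at most $T^{-1/4+o(1)}$. Let $\tau$ be the first $t\ge T$ with $q_t>T^{-1/4}$.

By Markov's inequality, some $t<T$ has $q_t\le T^{-1/2}$, except with probability $T^{-1/2+o(1)}$. Fix $0<2\kappa<\delta-1$, and from the first such $t$ consider
$$Y=\sum_{a\ge2}e^{\kappa(\theta_a-\theta_1+S)}.$$
On $\mathcal B$ we have $Y=(q/(1-q))^\kappa\,T^{o(1)}$. Pulls of action 1 leave $Y$ unchanged. Any other pull multiplies each term by $e^{\kappa X}$ or $e^{2\kappa X}$.

By Lemma 3(a) with $U=\{2,\dots,K\}$ and Eq. 2, both factors have truncated mean below one as long as $Y\le T^{-\kappa/3}$. Since $Y$ starts below $T^{-\kappa/2+o(1)}$, the maximal inequality for supermartingales gives $\mathbb P(\tau<2T)\le T^{-c_1}$ for some $c_1>0$.

Since $\delta>1$, we have $\Phi=0$. By Eq. 4 and the strong Markov property, the conditional expected numbers of shallow sub-optimal pulls and of excursions after $\tau$ are $\lesssim1$. So shallow pulls and excursions of length at most $T^{c_1/2}$ contribute $\lesssim T^{-c_1/2}$ to $\mathbb E\sum_{\tau\le t<2T}q_t$.

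By Eq. 5 and $y+G(y)\le Ky$, all longer excursions have expected total length $\lesssim T^{-(c_1/2)((1+\delta)/K-1)}$. Taking $\varepsilon$ small proves the claim. Summing over dyadic $T$ and using tightness gives
$$\sum_t\mathbb E\big[q_t^2e^{C|S_t|}\big]<\infty\quad\text{for every }C. \tag{7}$$

**Step 2: preferences count pulls.** Fix $a\ge2$. Put $\bar s=v(u_1-1)$ and $\phi(s)=e^{-s}(s-\bar s)$. The function $\phi$ has mean zero under $\mathcal N(vu_1,v)$. Coupling with a stationary autoregression gives $|P_1^j\phi(s)|\le C(1-\beta)^je^{2|s|}$. Hence $H=\sum_{j\ge0}P_1^j\phi$ satisfies $H-P_1H=\phi$ and $|H(s)|\le Ce^{2|s|}$.

Let $W=\min\{1,e^{\theta_a-\theta_1+S}\}$, so that $W\le2qe^{|S|}$. Pulls of action 1 leave $W$ unchanged, and other pulls multiply it by at most $e^{2|X|}$. The conditional mean increment of $WH(S)$ is therefore
$$-\pi(1)W\phi(S)+O(q^2e^{C|S|})=-\pi(a)(S-\bar s)+O(q^2e^{C|S|}).$$
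For the equality, the two leading terms agree when $W<1$, and $W=1$ implies $q\ge e^{-|S|}/2$.

By Eq. 1, the conditional mean increment of $\theta_a$ is $-\alpha(\Delta_a-B)\pi(a)-\beta\pi(a)(S-\bar s)$. Summing over steps and using Eq. 7,
$$\mathbb E\,\theta_a(t)=-\alpha(\Delta_a-B)\,\mathbb EN_a(t)+O(1). \tag{8}$$

**Step 3: the level of the preferences.** Since $\prod_j\pi(j)=e^S/Z^K$, we have $1/Z\le e^{|S|}q^{(K-1)/K}$. By Jensen's inequality, the first $2T$ steps take expected clock time at most $T^{1/K+o(1)}$. By Markov's inequality and Lemma 1, with probability $1-o(1)$ all preferences stay above $-(1/K+\varepsilon)n$ during these steps. On this event, $\theta_1\le(K-1)(1/K+\varepsilon)n+o(n)$.

For $t$ uniform in $[T,2T)$, we also have $q_t\le T^{-1+\varepsilon}$ with probability $1-o(1)$. Together, these bounds give $\theta_a(t)=-n/K+O(\varepsilon n)$.

We have $|\theta_a(t)|=O(n)$ outside a negligible event, and $\mathbb E\theta_a(t)^2=O(T^2)$. So the average of $\mathbb E\theta_a(t)$ over $[T,2T)$ is $-(1+o(1))n/K$. Eq. 8 and the monotonicity of $N_a$ give
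$$\mathbb EN_a(T)\sim\frac{\log T}{K\alpha(\Delta_a-B)},$$
which proves Theorem 2. ∎

*Proof of Corollary 1.* The constant in Theorem 2 is largest when all gaps equal $\Delta_0$. Substituting $\alpha=(2-\beta)\Delta_0/(\delta_0\sigma^2)$ gives (2).

For (1), take that instance, and form a second one by raising the mean of an action $a\ge2$ by $2\Delta_0$. Both instances belong to the class. The relative entropy between the laws of the two histories is $2\Delta_0^2\,\mathbb EN_a(T)/\sigma^2$. The Bretagnolle–Huber inequality gives
$$\mathbb P(N_a>T/2)+\mathbb P'(N_a\le T/2)\ge\tfrac12\exp\big(-2\Delta_0^2\,\mathbb EN_a(T)/\sigma^2\big).$$
The left side is at most $T^{-1+o(1)}$. Take logarithms and sum over $a$. ∎

## F PROOFS: The Regular Estimator

The regular update conserves $\sum_a\theta_a$, which we take to be zero. Now let $S=(\alpha/\beta)b$. A pull of $a$ adds the quantity $X$ of Eq. 1 to $S$, and adds $X(\mathbf e_a-\pi)$ to $\theta$.

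**A run of action 2.** Suppose that $|S|\le C_1$ and $\eta:=1-\pi(2)\to0$. Consider $\lceil\eta^{-3/2}\rceil$ consecutive pulls of action 2. With probability $1-o(1)$, we have $|S_t|\le\log(1/\eta)$ throughout. While $\theta$ is within distance one of its start,
$$\|\mathbf e_2-\pi_t\|=O(\eta),\qquad\|\pi_{t+1}-\pi_t\|=O(\eta^2\log(1/\eta)).$$
Summation by parts shows that the displacement $\sum_t(S_{t+1}-S_t)(\mathbf e_2-\pi_t)$ remains $O(\eta^{1/2}\log^2(1/\eta))$. The probabilities of the other actions are thus constant up to a factor $1+o(1)$.

With probability $1-o(1)$, the first pull of an action $a\ne2$ can therefore be coupled to occur at a geometric time independent of the noise, with $a$ chosen independently in proportion to $e^{\theta_a}$. At that time, $S$ converges in law to $\mathcal N(vu_2,v)$. In the limit, the only coordinate other than $\theta_2$ that changes is $\theta_a$, and its jump satisfies
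$$\mathbb Ee^{-\lambda X}=\exp\big(\beta v\lambda(\lambda-u_a+u_2)\big). \tag{9}$$

**A growing function.** Fix $\lambda>\delta$ and $0<\kappa<u_2-u_3$. Put $z_a=e^{\theta_a-\theta_1}$ and
$$g=e^{-\lambda\theta_1}\Big(1-c_0\sum_{a\ge3}z_a^\kappa\Big).$$
For $K=2$ the sum is empty and $\kappa$ is not needed. By Eq. 9, the limiting mean increment of $g$ at the next pull other than 2 is at least
$$\frac{e^{-\lambda\theta_1}}{1+\sum_{a\ge3} z_a}\Big(c_1-c_0\sum_{a\ge3}z_a^\kappa(C_2-c_2z_a)\Big),$$
where $c_1,c_2,C_2>0$ do not depend on $c_0$. The function $z^\kappa(C_2-c_2z)$ is bounded above. So the bracket exceeds $c_1/2$ for a small enough $c_0\le1/(2K)$.

If $g>e^{\lambda y_0}$, then the $z_a$ are bounded, $\theta_1<-y_0$, and $\eta\le Ce^{K\theta_1}$. Call a pull *tame* if $|S|,|X|\le C_1/2$ and $\theta$ moved by at most $\eta^{1/3}$ during the preceding run. Choose $C_1$ large and then $y_0$ large. By the convergence in law above, the value $g'$ after the next such pull satisfies
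$$\mathbb E[g'_+;\text{ tame}]\ge g+ce^{-\lambda\theta_1}\ge(1+c)g .$$

**Conclusion.** With positive probability, $K$ steps lead to a state with $g\ge2e^{\lambda y_0}$ and $|S|\le C_1$:

1. Pull action 2 with a very large positive $X$. This makes $\theta_1$ very negative and $\eta$ exponentially small in $X$.
2. Pull each $a\ge3$ with a negative jump that puts it well below action 1.
3. Pull action 2 with $X\approx-S$. This resets $S$ and hardly moves $\theta$.

From there, apply Lemma 4 at the pulls other than 2, with $n=\log T$, $y=(1+\varepsilon)n/K$ and $x_j=-\theta_1$. Take $Y_j=g_+$ as long as all pulls are tame, and $Y_j=0$ afterwards.

With probability at least $cT^{-\lambda(1+\varepsilon)/K}$, at most $n^2$ such pulls lead to a state with $\eta\le CT^{-1-\varepsilon}$ and $|S|\le C_1$. Action 2 is then pulled $T$ times in a row with probability $1-o(1)$. Hence $\mathrm{Reg}(T)\ge cT^{1-\lambda(1+\varepsilon)/K}$. Letting $\lambda\downarrow\delta$ and $\varepsilon\downarrow0$ proves Theorem 3. ∎
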